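\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,microtype}
\usepackage{braket}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Cconf}{\mathcal C_{\mathrm{conf}}}
\newcommand{\ketbra}[1]{\lvert #1\rangle\!\langle #1\rvert}

\title{Mutually Confidential Messages over Platypus Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

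\begin{document}
\maketitle

\begin{abstract}
We study two mutually confidential classical messages sent through a
Platypus isometry, with inputs that may be entangled across channel uses.
For the qutrit isometries $F_s$, $0<s\le1/2$, Belzig, Ghosal, Salek, and
Smith placed the capacity region between the time-sharing triangle and the
unit square. We show that it equals the triangle if and only if $s=1/2$,
and we find its slope at the second receiver's corner for every such $s$.
The higher-dimensional Platypus isometries are indexed by a state $\tau$ on
$\mathbb C^d$, $d\ge2$. We determine the whole region for two families.
When $\tau$ is maximally mixed, time sharing is optimal. When $\tau$ is
maximally mixed on a two-dimensional subspace, the region has an explicit
single-letter formula, and for $d\ge3$ it is not a polygon. For every
$\tau$, the unassisted quantum sum capacity is $\log d$, and the
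confidential sum capacity exceeds it exactly when $\tau$ has an eigenvalue
larger than $1/2$. The confidential converses follow from multiletter
entropy inequalities proved by measuring the output sites in adaptively
chosen bases. The full confidential region for $0<s<1/2$ remains open.
\end{abstract}

\section{Introduction}

A sender who must hide each of two messages from the other receiver can
always serve the receivers in turn. Whether joint coding does better
depends on the channel. For classical channels, a double-binning inner
bound was given in \cite{LMSY}, and the capacity region is known when one
output is a function of the input \cite{XuCaoChen,GKP}.

Belzig, Ghosal, Salek, and Smith \cite{BGSS} extended the inner bound to
quantum outputs. They determined the region for degraded channels and for
coherent deterministic channels, including the Blackwell isometry. Their
last example, the Platypus isometry $F_s$ with $0<s\le1/2$, belongs to
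neither class. For it they proved
\begin{equation}
 \conv\{(0,0),(1,0),(0,1)\}\subseteq\Cconf(F_s)\subseteq[0,1]^2
 \label{eq:known}
\end{equation}
\cite[Proposition~8.4]{BGSS}. They left open both the region and whether
any rate pair beyond time sharing is achievable.

Here, we settle the second question for every $s$ and the first at $s=1/2$.
The inner bound in \eqref{eq:known} is exact at $s=1/2$ and can be improved
at every other $s$. We work with the general Platypus family of
\cite{Platypus}, in which receiver $2$ has dimension $d$ and one input
produces an entangled output with marginal $\tau$. We find the region when
$\tau$ is maximally mixed, either on the whole space or on a
two-dimensional subspace. For $d\ge3$, the latter channels are neither
deterministic nor degraded, and their regions are strictly larger than
time sharing. We also identify all $\tau$ for which the confidential sum
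capacity exceeds the unassisted quantum sum capacity.

The obstacle to a converse is entanglement between channel uses. Each use
gives receiver $1$ a binary flag $X_i$. When $X_i=1$, receiver $2$'s system
$C_i$ is in the state $\tau$. On all the other sites, the sender may
prepare an arbitrary joint state depending on the entire flag string.
The classical chain-rule converse then produces quantum conditional
entropies, which can be negative. Entangled inputs also cannot be dismissed
on general grounds, since the coherent information of Platypus channels is
superadditive with many simple partner channels \cite{Nonadditivity}.

The same states occur in the spin alignment conjecture \cite{Platypus},
which concerns the minimum of $H(C^n)$ for a given law of the flags. Its
analogue for integer R\'enyi orders at least two is true
\cite{AlhejjiKnill}, and its majorization form is false \cite{SongChen}.
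The entropy form has been proved for three sites \cite{Mitra}; that paper
also reports a proof by Tripodo \cite{Tripodo} for independent flags on
qubits. A confidential code has correlated flags and uses mixed
preparations to conceal them, so we need a different estimate. We use no
alignment statement.

Our main technical result, Theorem~\ref{thm:flag}, bounds the uncertainty
of the flags by the entropy of the output. For $\tau=I/d$ it reads
\begin{equation}
 H(X^n|C^n)\le\frac{H(C^n)}{\log d}.
 \label{eq:intro}
\end{equation}
Thus each flag bit hidden from receiver $2$ uses up $\log d$ bits of that
receiver's output space. To prove it, we measure one site in a basis whose
outcomes are equiprobable. The resulting entropy decrease equals the
uncertainty about a random phase applied in that basis. The flagged branch
is invariant under the phase, which relates this uncertainty to that of the
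flag. The remaining sites keep their structure, so the step can be
repeated.

Two earlier ideas enter this step. Averaging over phases that fix the
flagged branch is the idea behind the Blackwell quantum converse
\cite[Lemma~8.2]{BGSS}. Dephasing in a basis unbiased with respect to a
marginal was used by King for the depolarizing channel \cite{King}. To
obtain sharp constants and the full rank-two trade-off, we combine these
ideas with Frenkel's integral formula for relative entropy \cite{Frenkel}.

\section{Notation}

Hilbert spaces have finite dimension, and $\log$ denotes the binary
logarithm. We write $h_2$ for the binary entropy and $|x|$ for the number
of ones in a binary string. For a positive semidefinite operator $\alpha$
of any trace, put $H(\alpha)=-\Tr\alpha\log\alpha$. For several such
operators on one space, define
\[
 J(\alpha_1,\ldots,\alpha_k)
 :=\sum_{l=1}^kH(\alpha_l)-H\Bigl(\sum_{l=1}^k\alpha_l\Bigr).
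\]
If the traces sum to one, this is the conditional entropy of the classical
label in $\sum_l\ketbra l\otimes\alpha_l$. For scalars,
$J(x,y)=(x+y)h_2(x/(x+y))$, with $J(0,0)=0$.

The function $J$ is continuous, nonnegative, symmetric, homogeneous of
degree one, and invariant under simultaneous unitary conjugation.
Concavity of conditional entropy makes it superadditive:
\begin{equation}
 J(\alpha+\alpha',\beta+\beta')\ge J(\alpha,\beta)+J(\alpha',\beta').
 \label{eq:super}
\end{equation}
In particular, it is nondecreasing in each argument. The definition also
gives
\begin{equation}
 J(\alpha_1,\ldots,\alpha_k)
 =\sum_{m=1}^{k-1}J(\alpha_1+\cdots+\alpha_m,\alpha_{m+1}).
 \label{eq:group}
\end{equation}

\section{Main result: Confidential capacity of Platypus isometries}

\subsection{Operational model}

Fix $d\ge2$ and a state $\tau=\sum_{j=0}^{d-1}\tau_j\ketbra j$ with largest
eigenvalue $\lambda:=\tau_0$. The input $A$ and receiver $1$'s system $B$
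have orthonormal bases $\ket{*},\ket0,\ldots,\ket{d-1}$. Receiver $2$'s
system $C$ has basis $\ket0,\ldots,\ket{d-1}$. The Platypus isometry
$F_\tau:A\to BC$ is \cite[Section~3.3]{Platypus}
\begin{equation}
 F_\tau\ket{*}=\sum_{j=0}^{d-1}\sqrt{\tau_j}\,\ket j^B\ket j^C,
 \qquad
 F_\tau\ket j=\ket{*}^B\ket j^C.
 \label{eq:isometry}
\end{equation}
Up to a relabeling of bases, $F_s$ is the case $d=2$ and
$\tau=\diag(1-s,s)$.

\begin{definition}[Confidential capacity region]
An $n$-block code assigns an arbitrary state on $A^n$ to each value of a
pair of independent uniform messages $(M_1,M_2)$. Receiver $1$ estimates
$M_1$ from $B^n$, and receiver $2$ estimates $M_2$ from $C^n$. A pair
$(R_1,R_2)\in\mathbb R_+^2$ is achievable if there are codes with
$\liminf_n H(M_i)/n\ge R_i$, vanishing average errors, and
\[
 I(M_1;C^n|M_2)\longrightarrow0,\qquad
 I(M_2;B^n|M_1)\longrightarrow0.
\]
The closure of the set of achievable pairs is $\Cconf(F_\tau)$. The
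\emph{confidential sum capacity} is the maximum of $R_1+R_2$ on this set.
\end{definition}

Our converses use only that the leakages are $o(n)$. They therefore also
hold under the trace-distance criterion of \cite[Section~7.1]{BGSS}.

The inputs $\ketbra{*}$ and $\tau$ give orthogonal states on $B$ and the
same state on $C$. The inputs $\ket0,\ldots,\ket{d-1}$ give orthogonal
states on $C$ and the same state on $B$. Hence the convex set
$\Cconf(F_\tau)$ contains the time-sharing triangle
\[
 \mathcal T_d:=\Bigl\{(R_1,R_2)\in\mathbb R_+^2:
 R_1+\frac{R_2}{\log d}\le1\Bigr\}.
\]

\subsection{Main result}

For $p\in[0,1]$ and $q,t\in[0,\frac12]$, put $\xi=q/2+(1-q)t$ and
\begin{align}
 r_1(p,q,t)&:=p\bigl[h_2(q)+q+(1-q)h_2(t)-h_2(\xi)\bigr],
 \label{eq:r1}\\
 r_2(p,q,t)&:=p\bigl[1-h_2(\xi)\bigr]+J\bigl(p(1-q),1-p\bigr)
              +(1-p)\log(d-2).
 \label{eq:r2}
\end{align}
For $d=2$, only $p=1$ is allowed and the last term is zero.

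\begin{theorem}[Capacity regions]
\label{thm:regions}
Let $d\ge2$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\tau=I/d$, then $\Cconf(F_\tau)=\mathcal T_d$.
\item If $\tau=\diag(\frac12,\frac12,0,\ldots,0)$, then
\begin{equation}
 \Cconf(F_\tau)
 =\conv\bigcup_{p,q,t}\,[0,r_1(p,q,t)]\times[0,r_2(p,q,t)].
 \label{eq:rank-two}
\end{equation}
For $d\ge3$, this region strictly contains $\mathcal T_d$ and is not a
polygon.
\end{enumerate}
\end{theorem}

The next theorem covers the entire family.

\begin{theorem}[Sum-rate threshold and corner slope]
\label{thm:threshold}
The confidential sum capacity of $F_\tau$ equals $\log d$ if
$\lambda\le\frac12$ and is strictly larger if $\lambda>\frac12$.
If $\frac12\le\lambda<1$, every pair in $\Cconf(F_\tau)$ satisfies
\begin{equation}
 R_1\le\frac{\lambda}{1-\lambda}\,(\log d-R_2),
 \label{eq:slope}
\end{equation}
and for no such $\tau$ can the coefficient be decreased.
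\end{theorem}

Taking $d=2$ gives the following sharpening of \eqref{eq:known}.

\begin{corollary}[The qutrit Platypus isometry]
For $0<s\le\frac12$, the region $\Cconf(F_s)$ equals the time-sharing
triangle if and only if $s=\frac12$. It lies in the half-plane
\[
 \frac{s}{1-s}\,R_1+R_2\le1,
\]
and the coefficient of $R_1$ cannot be increased.
\end{corollary}

\section{Proof of the main result}

We first express achievable rates and converse bounds in terms of the
flags. We then prove two inequalities for a pair of operators in
Section~\ref{sec:pairs} and iterate them in Section~\ref{sec:flag}.
Sections~\ref{sec:threshold} and~\ref{sec:rank-two} derive the capacity
statements.

\subsection{Achievable rates from basis inputs}

We use \cite[Theorem~3.3]{BGSS} with constant time-sharing variable. For a
broadcast channel with a finite classical input and quantum outputs $B,C$,
and any joint law of the input and finite auxiliaries $V_1,V_2$, it
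achieves all nonnegative pairs with
\[
 R_1<I(V_1;B)-I(V_1;V_2C),\qquad R_2<I(V_2;C)-I(V_2;V_1B).
\]
When one rate is zero, its inequality may be omitted.

\begin{lemma}[Basis-input inner bound]
\label{lem:inner}
Let $V$ be finite, $X\in\{0,1\}$, and $Y\in\{0,\ldots,d-1\}$. Suppose that
$\Prb\{Y=j\mid V=v,X=1\}=\tau_j$ whenever the condition has positive
probability. Then $\Cconf(F_\tau)$ contains all nonnegative pairs with
\[
 R_1\le H(X|VY),\qquad R_2\le I(V;Y)-I(V;X).
\]
\end{lemma}

\begin{proof}
Prepare $\ket{*}$ if $X=1$ and $\ket Y$ if $X=0$. The state of $VXC$ is
diagonal and has the law of $(V,X,Y)$. Given $(V,X)$, the state of $B$ is
$\tau$ if $X=1$ and $\ketbra{*}$ otherwise. These states are orthogonal, so
$I(X;B)=H(X)$ and $I(V;XB)=I(V;X)$. Take $V_1=X$ and $V_2=V$ above, and
pass to the closure.
\end{proof}

\subsection{Reduction to flagged states}

\begin{definition}[Flagged state]
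A state $\sum_{x\in\{0,1\}^n}\ketbra x^{X^n}\otimes\omega_x^{C^n}$ is
\emph{$\tau$-flagged} if, for every $x$,
\[
 \omega_x=\Bigl(\bigotimes_{i:x_i=1}\tau^{C_i}\Bigr)
 \otimes\widetilde\omega_x
\]
for some positive semidefinite operator $\widetilde\omega_x$ on the sites
with $x_i=0$.
\end{definition}

Send any state of $A^n$ and a reference $E$ through $F_\tau^{\otimes n}$.
Measure each $B_i$ with the projectors $\ketbra{*}$ and $I-\ketbra{*}$, and
call the outcomes $X_i=0$ and $X_i=1$. By \eqref{eq:isometry}, the outcome
$X_i=1$ leaves $B_iC_i$ in the pure state $F_\tau\ket{*}$, in product with
all other systems. Thus the state of $X^nC^n$ is $\tau$-flagged. Given
$X^n=x$, the entropy of $B^n$ is $|x|H(\tau)$, and that of $EC^n$ is at
least $|x|H(\tau)$. Pinching does not decrease entropy, so
\begin{equation}
 H(B^n)\le H(X^n)+H(\tau)\,\E|X^n|\le H(X^nEC^n),
 \label{eq:sandwich}
\end{equation}
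where $H(B^n)$ is evaluated before the measurement.

\begin{proposition}[Multiletter outer bound]
\label{prop:outer}
If $(R_1,R_2)$ is achievable, then for each $n$ there is a state on
$VX^nC^n$, with $V$ classical, which is $\tau$-flagged given each value of
$V$ and satisfies
\begin{align}
 nR_1&\le H(X^n|VC^n)+o(n),\label{eq:outer-one}\\
 nR_2&\le I(V;C^n)-I(V;X^n)+o(n).\label{eq:outer-two}
\end{align}
\end{proposition}

\begin{proof}
Take the state induced by the $n$th code, with $V=M_2$. Reliability and
finite output dimensions imply $H(M_i)=O(n)$, so the Fano remainders are
$o(n)$. Fano's inequality gives $nR_2\le I(M_2;C^n)+o(n)$. Data processing
and independence of the messages give
$I(M_2;X^n)\le I(M_2;B^n|M_1)=o(n)$. This proves \eqref{eq:outer-two}.

Similarly,
$nR_1\le I(M_1;B^n|M_2)-I(M_1;C^n|M_2)+o(n)$. Fix a value of $M_2$ and
suppress it from the notation. For each value of $M_1$, purify the input
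with a reference $E$. Purity, the second inequality in
\eqref{eq:sandwich}, and strong subadditivity give
\begin{align*}
 H(B^n|M_1)&=H(X^nEC^n|M_1)-H(X^n|EC^nM_1)\\
 &\ge H(X^n|M_1)+H(\tau)\,\E|X^n|-H(X^n|C^nM_1).
\end{align*}
Together with the first inequality in \eqref{eq:sandwich}, this yields
\begin{align*}
 I(M_1;B^n)&\le I(M_1;X^n)+H(X^n|C^nM_1)\\
 &\le I(M_1;X^nC^n)+H(X^n|C^nM_1)
 =I(M_1;C^n)+H(X^n|C^n).
\end{align*}
Averaging over $M_2$ proves \eqref{eq:outer-one}.
\end{proof}

\subsection{Entropy inequalities for a pair of operators}
\label{sec:pairs}

\subsubsection{A commutative model}

Frenkel's formula \cite{Frenkel} states that, for positive definite
matrices $\rho,\sigma$ of any trace,
\[
 \Tr\rho(\ln\rho-\ln\sigma)=\Tr(\rho-\sigma)
 +\int_{-\infty}^{\infty}
 \frac{\Tr\bigl((1-t)\rho+t\sigma\bigr)_-}{|t|(t-1)^2}\,dt,
\]
where $K_-=(|K|-K)/2$. Put
\[
 \mathsf m(\alpha,\beta)
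 :=\tfrac12\bigl[\Tr(\alpha+\beta)-\lVert\alpha-\beta\rVert_1\bigr],
\]
which is $\min\{\alpha,\beta\}$ for scalars. For $\alpha,\beta>0$, the
choice $\rho=\alpha$, $\sigma=\alpha+\beta$, and $t=-\gamma$ gives
\[
 \Tr\alpha\bigl(\ln(\alpha+\beta)-\ln\alpha\bigr)
 =\int_0^\infty
 \frac{\mathsf m(\alpha,\gamma\beta)}{\gamma(1+\gamma)^2}\,d\gamma.
\]
Interchange $\alpha$ and $\beta$, substitute $1/\gamma$ for $\gamma$, and
add the two identities. The result is
\begin{equation}
 J(\alpha,\beta)=\log e\int_0^\infty
 \frac{\mathsf m(\alpha,\gamma\beta)}{\gamma(1+\gamma)}\,d\gamma.
 \label{eq:integral}
\end{equation}

This lets us replace two operators by two functions. Related
representations appear in \cite{HircheTomamichel,Heinavaara}; we prove the
form that we need.

\begin{lemma}[Commutative model]
\label{lem:model}
Let $\alpha,\beta>0$. There is a bounded nondecreasing function
$z:(0,\Tr\beta)\to(0,\infty)$ such that
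\begin{equation}
 \lVert a\alpha+b\beta\rVert_1=\int|az(u)+b|\,du
 \qquad(a,b\in\mathbb R).
 \label{eq:model}
\end{equation}
Consequently, $J(a\alpha,b\beta)=\int J(az(u),b)\,du$ for $a,b>0$.
\end{lemma}

\begin{proof}
The function $N(\gamma)=\lVert\alpha-\gamma\beta\rVert_1$ is convex on
$\mathbb R$. For some $0<\gamma_0<\gamma_1$, it equals
$\Tr\alpha-\gamma\Tr\beta$ when $\gamma\le\gamma_0$ and the negative of
this expression when $\gamma\ge\gamma_1$. Its distributional second
derivative is therefore $2\zeta$, where $\zeta$ is a positive measure on
$[\gamma_0,\gamma_1]$ of mass $\Tr\beta$.

The difference $N(\gamma)-\int|x-\gamma|\,d\zeta(x)$ is affine. It equals
the constant $\Tr\alpha-\int x\,d\zeta(x)$ for small $\gamma$ and its
negative for large $\gamma$, so it vanishes. Take $z$ to be the quantile
function of $\zeta$. This gives \eqref{eq:model} by homogeneity and
continuity. In particular, $\int z=\Tr\alpha$, and hence
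$\mathsf m(a\alpha,\gamma b\beta)=\int\min\{az,\gamma b\}$. The last
assertion follows from \eqref{eq:integral} and Tonelli's theorem.
\end{proof}

\subsubsection{Unitary orbits with an invariant component}

\begin{lemma}[Orbit inequality]
\label{lem:orbit}
Let $\rho=\alpha+\beta$ with $\alpha,\beta\ge0$, and let $Z_1,\ldots,Z_k$
be unitaries commuting with $\beta$. Then
\[
 \frac1kJ(Z_1\rho Z_1^\dagger,\ldots,Z_k\rho Z_k^\dagger)
 \ge J(\alpha,\beta)\log k.
\]
\end{lemma}

\begin{proof}
By continuity, assume $\alpha,\beta>0$. We first show that, for $m\ge1$,
\begin{equation}
 J(m\alpha,\beta)+J(\alpha,m\beta)\ge J(m,1)\,J(\alpha,\beta).
 \label{eq:combining}
\end{equation}
By Lemma~\ref{lem:model} and homogeneity, it suffices to treat scalars
$\alpha=x$ and $\beta=1-x$. Put $\pi=1/(m+1)$ and
$\pi\star x=\pi(1-x)+(1-\pi)x$. After division by $m+1$, the inequality
becomes
\begin{equation}
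 h_2(\pi)+h_2(x)-h_2(\pi\star x)\ge h_2(\pi)h_2(x).
 \label{eq:gerber}
\end{equation}
By symmetry, take $x\le\frac12$. Mrs.~Gerber's lemma \cite{WynerZiv} says
that $v\mapsto h_2(\pi\star h_2^{-1}(v))$ is convex on $[0,1]$, where
$h_2^{-1}$ takes values in $[0,\frac12]$. Its endpoint values are
$h_2(\pi)$ and $1$. Bounding it by its chord gives \eqref{eq:gerber}.

Now put $\alpha_l=Z_l\alpha Z_l^\dagger$, so that
$Z_l\rho Z_l^\dagger=\alpha_l+\beta$. Superadditivity, unitary invariance,
and \eqref{eq:combining} give
\begin{align*}
 J\Bigl(\sum_{l=1}^m(\alpha_l+\beta),\,\alpha_{m+1}+\beta\Bigr)
 &\ge\sum_{l=1}^mJ(\alpha_l,\beta/m)+J(m\beta,\alpha_{m+1})\\
 &=J(m\alpha,\beta)+J(\alpha,m\beta)
 \ge J(m,1)\,J(\alpha,\beta).
\end{align*}
Sum over $m=1,\ldots,k-1$, using \eqref{eq:group} and
$\sum_{m=1}^{k-1}J(m,1)=k\log k$.
\end{proof}

For two unitaries we need a finer statement, which also records the weight
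of $\beta$. For $\mu,a\ge0$ and scalars $x_0,x_1,b\ge0$, define
\begin{align}
 f_{\mu,a}(x_0,x_1,b)
 &:=J(x_0,b)+J(x_1,b)-\mu J(x_0+b,x_1+b)-2ab,\nonumber\\
 \Phi(\mu,a)&:=\max\{f_{\mu,a}(x_0,x_1,b):x_0+x_1+2b=1\}.
 \label{eq:phi}
\end{align}
On this simplex, $f_{\mu,a}=H(X|Y)-\mu H(Y)-a\Prb\{X=1\}$ for bits with
$\Prb\{X=0,Y=y\}=x_y$ and $\Prb\{X=1,Y=y\}=b$.

\begin{lemma}[Binary orbit trade-off]
\label{lem:binary}
Let $\rho=\alpha+\beta$ be a state with $\alpha,\beta\ge0$. Let $Z$ be a
unitary commuting with $\beta$, and put $\rho'=Z\rho Z^\dagger$. For all
$\mu,a\ge0$,
\[
 J(\alpha,\beta)\le\frac\mu2J(\rho,\rho')+a\Tr\beta+\Phi(\mu,a).
\]
\end{lemma}

\begin{proof}
Again assume $\alpha,\beta>0$. Take $z$ from Lemma~\ref{lem:model}, and let
$\bar z(u)=z(\Tr\beta-u)$. Fix $\gamma>0$. The function $g=z+1$ is
nondecreasing, and $\bar g=\gamma(\bar z+1)$ is nonincreasing. For any
$u,u'$,
\[
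 \min\{g(u),\bar g(u)\}\le\max\{g(u'),\bar g(u')\};
\]
use $g$ if $u\le u'$ and $\bar g$ otherwise. Hence some constant $c$ lies
between $g(u)$ and $\bar g(u)$ for every $u$. Since $Z$ commutes with
$\beta$, the triangle inequality and \eqref{eq:model} give
\begin{align*}
 \lVert\rho-\gamma\rho'\rVert_1
 &\le\lVert\rho-c\beta\rVert_1+\lVert c\beta-\gamma\rho\rVert_1\\
 &=\int|g-c|+\int|c-\bar g|=\int|g-\bar g|.
\end{align*}
Also $\Tr(\rho+\gamma\rho')=\int(g+\bar g)$. It follows that
$\mathsf m(\rho,\gamma\rho')\ge\int\min\{z+1,\gamma(\bar z+1)\}$ for every
$\gamma>0$. By \eqref{eq:integral},
\[
 J(\rho,\rho')\ge\int J(z+1,\bar z+1).
\]
On the other hand, $2J(\alpha,\beta)=\int[J(z,1)+J(\bar z,1)]$. Homogeneity
of $f_{\mu,a}$ now gives
\begin{align*}
 2J(\alpha,\beta)-\mu J(\rho,\rho')-2a\Tr\beta
 &\le\int f_{\mu,a}(z,\bar z,1)\\
 &\le\Phi(\mu,a)\int(z+\bar z+2)=2\Phi(\mu,a).\qedhere
\end{align*}
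\end{proof}

\subsection{Entropy inequalities for flagged states}
\label{sec:flag}

\subsubsection{Two measurement identities}

Let $\rho$ be a state on $CU$ with $\dim C=k$, and let $\{\ket{e_w}\}$ be
an orthonormal basis of $C$. The unitaries
$Z_l=\sum_we^{2\pi\mathrm i lw/k}\ketbra{e_w}\otimes I^U$,
$l=1,\ldots,k$, average by conjugation to the dephasing map $\Delta$ in
this basis. Therefore
\begin{equation}
 \frac1kJ(Z_1\rho Z_1^\dagger,\ldots,Z_k\rho Z_k^\dagger)
 =\log k+H(\rho)-H(\Delta\rho).
 \label{eq:phase}
\end{equation}
Call the basis \emph{balanced} if its outcome $W$ is uniform. The Fourier
transform of an eigenbasis of $\rho^C$ is balanced. For a balanced basis,
$H(\Delta\rho)=\log k+H(U|W)$, and so
\begin{equation}
 \frac1kJ(Z_1\rho Z_1^\dagger,\ldots,Z_k\rho Z_k^\dagger)
 =H(CU)-H(U|W).
 \label{eq:balanced}
\end{equation}

The second identity is a standard form of the information-gain inequality
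\cite{Lindblad,Ozawa}. Given a state on $XD$, apply to $D$ an instrument
with one Kraus operator for each outcome. Let $G$ be the outcome and
$\widetilde D$ the output system. Purify the state, and let $L$ consist of
$X$ and the purifying system. Given $G$, the state of $L\widetilde D$ is
pure. Hence
\begin{equation}
 H(D)-H(\widetilde D|G)=I(L;G)\ge I(X;G)\ge0.
 \label{eq:gain}
\end{equation}

\subsubsection{Removing one site}

\begin{lemma}[One-site bound]
\label{lem:site}
Consider a state
$\ketbra0^X\otimes\alpha^{CU}+\ketbra1^X\otimes\tau^C\otimes\nu^U$, where
$U$ is any quantum system. In each case below, there is a measurement on
$C$, depending on the state, whose outcome $W$ satisfies the stated bound
with $\Gamma:=H(CU)-H(U|W)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\lambda\le1/k$ for an integer $k\ge2$, then
$H(X|CU)\le\Gamma/\log k$.
\item If $\frac12\le\lambda<1$, then
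$H(X|CU)\le\frac{\lambda}{1-\lambda}\Gamma$.
\item If $d=2$, $\tau=I/2$, and $\mu,a\ge0$, then
$H(X|CU)\le\mu\Gamma+a\Prb\{X=1\}+\Phi(\mu,a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta=\tau\otimes\nu$ and $\rho=\alpha+\beta$, so that
$H(X|CU)=J(\alpha,\beta)$. We begin with the cases in which a balanced
basis suffices. If $\tau$ is maximally mixed, every $Z_l$ commutes with
$\beta$. Equation~\eqref{eq:balanced} and Lemma~\ref{lem:orbit} then give
(a) for $d=k$, and Lemma~\ref{lem:binary} gives (c).

Next consider (b) with $d=2$, and put $\kappa=\lambda/(1-\lambda)\ge1$. Let
a prime denote conjugation by the reflection $Z_1$ of a balanced basis.
Then $\beta'\ge(1-\lambda)I\otimes\nu\ge\beta/\kappa$. By
\eqref{eq:balanced}, \eqref{eq:super}, and $Z_1^2=I$,
\[
 \Gamma=\tfrac12J(\alpha+\beta,\beta'+\alpha')
 \ge\tfrac12\bigl[J(\alpha,\beta')+J(\beta,\alpha')\bigr]
 =J(\alpha,\beta')
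 \ge J(\alpha/\kappa,\beta/\kappa).
\]
The last expression is $H(X|CU)/\kappa$.

We reduce the remaining cases to these by an instrument on $C$. For (a),
the vector $(k\tau_j)_j$ has entries in $[0,1]$ and sum $k$. It is
therefore a convex combination of indicators of $k$-element subsets $S$ of
its support, with weights $\pi_S>0$. Put
\[
 K_S=\sum_{j\in S}\sqrt{\frac{\pi_S}{k\tau_j}}\,\ketbra j,
 \qquad\text{so that}\qquad
 K_S\tau K_S^\dagger=\frac{\pi_S}{k}\sum_{j\in S}\ketbra j.
\]
For (b), and each $j\ne0$ with $\tau_j>0$, put
\[
 K_j=\sqrt{\frac{\tau_j}{1-\lambda}}\,\ketbra0+\ketbra j,
 \qquad\text{so that}\qquad
 K_j\tau K_j^\dagger=\tau_j\bigl(\kappa\ketbra0+\ketbra j\bigr).
\]
In both cases, $\sum K^\dagger K$ is the projector onto the support of
$\tau$. Complete the instrument with the operators $\ketbra j$ for which
$\tau_j=0$.

Let $G$ be its outcome and $\widetilde C$ the range of the corresponding
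Kraus operator. Given an outcome of the displayed types, the state of
$X\widetilde CU$ falls under a case already proved, with the same constant
$c\in\{1/\log k,\kappa\}$. Let $W'$ be the outcome of a balanced basis for
that conditional state. Given any other outcome, $X=0$ and $\widetilde C$
is one-dimensional, so the bound holds with both sides zero. Data
processing and \eqref{eq:gain} yield
\[
 H(X|CU)\le H(X|G\widetilde CU)
 \le c\bigl[H(\widetilde CU|G)-H(U|GW')\bigr]
 \le c\bigl[H(CU)-H(U|GW')\bigr].
\]
Take $W=(G,W')$.
\end{proof}

\subsubsection{Iteration}

\begin{theorem}[Flag inequalities]
\label{thm:flag}
For every $n\ge0$ and every $\tau$-flagged state on $X^nC^n$, the following
hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\lambda\le1/k$ for an integer $k\ge2$, then
$H(X^n|C^n)\le H(C^n)/\log k$.
\item If $\frac12\le\lambda<1$, then
$H(X^n|C^n)\le\frac{\lambda}{1-\lambda}H(C^n)$.
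\item If $d=2$, $\tau=I/2$, and $\mu,a\ge0$, then
$H(X^n|C^n)\le\mu H(C^n)+a\,\E|X^n|+n\Phi(\mu,a)$.
\end{enumerate}
\end{theorem}

\begin{proof}
All three claims have the form
$H(X^n|C^n)\le\mu H(C^n)+a\,\E|X^n|+n\phi$, with $a=\phi=0$ in (a) and (b).
We use induction on $n$, the case $n=0$ being trivial.

Put $X'=(X_2,\ldots,X_n)$ and $U=C_2\cdots C_n$. The marginal on $X_1C_1U$
has the form required by Lemma~\ref{lem:site}. Let $W$ be the outcome of
the measurement on $C_1$ supplied by that lemma. Then
\[
 H(X_1|C^n)\le\mu\bigl[H(C^n)-H(U|W)\bigr]+a\Prb\{X_1=1\}+\phi.
\]
Measuring $C_1$ and summing over $x_1$ preserve the tensor factors $\tau$
at all other flagged sites. Thus, given any value of $W$, the state of
$X'U$ is $\tau$-flagged. By data processing and the induction hypothesis,
\[
 H(X'|C^n)\le H(X'|WU)\le\mu H(U|W)+a\,\E|X'|+(n-1)\phi.
\]
Add the two bounds and use $H(X^n|C^n)\le H(X_1|C^n)+H(X'|C^n)$.
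\end{proof}

\subsection{Time sharing and the sum-rate threshold}
\label{sec:threshold}

\begin{proof}[Proof of Theorems~\ref{thm:regions}(a)
and~\ref{thm:threshold}]
Let $c$ be a constant supplied by Theorem~\ref{thm:flag}(a) or~(b).
Applying that theorem for each value of $V$ in
Proposition~\ref{prop:outer} gives
\[
 nR_1\le c\,H(C^n|V)+o(n),\qquad
 nR_2\le n\log d-H(C^n|V)+o(n).
\]
Hence $R_1\le c(\log d-R_2)$ throughout $\Cconf(F_\tau)$. For $\tau=I/d$,
take $c=1/\log d$ to obtain Theorem~\ref{thm:regions}(a). For
$\lambda\le\frac12$, take $c=1$ to obtain $R_1+R_2\le\log d$, which is
attained at $(0,\log d)$. For $\frac12\le\lambda<1$, take
$c=\lambda/(1-\lambda)$ to obtain \eqref{eq:slope}.

For the remaining assertions, we compare logarithmic singularities of the
entropies, a method used for point-to-point channels in \cite{Siddhu}. In
Lemma~\ref{lem:inner}, let $V$ be uniform on $\{0,\ldots,d-1\}$. If $V=0$,
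set $X=1$ with probability $\epsilon$; otherwise set $X=0$. Put $Y=V$
whenever $X=0$. Given $(V,Y)$, the flag is uncertain only when $V=Y=0$.
As $\epsilon\downarrow0$,
\begin{align*}
 H(X|VY)&=\frac1dJ(1-\epsilon,\lambda\epsilon)
 =\frac\lambda d\,\epsilon\log\frac1\epsilon+O(\epsilon),\\
 H(Y|V)&=\frac{1-\lambda}d\,\epsilon\log\frac1\epsilon+O(\epsilon).
\end{align*}
Moreover, $H(Y)=\log d-O(\epsilon)$ and
$I(V;X)=h_2(\epsilon/d)-h_2(\epsilon)/d=O(\epsilon)$. The region therefore
contains pairs with
\[
 R_1=\frac\lambda d\,\epsilon\log\frac1\epsilon+O(\epsilon),\qquad
 \log d-R_2=\frac{1-\lambda}d\,\epsilon\log\frac1\epsilon+O(\epsilon).
\]
If $\lambda>\frac12$, then $R_1+R_2>\log d$ for small $\epsilon$. If
$\lambda<1$, then $R_1/(\log d-R_2)\to\lambda/(1-\lambda)$, so the
coefficient in \eqref{eq:slope} is optimal.
\end{proof}

\begin{remark}
These upper bounds discard the term $I(V;X^n)$ in \eqref{eq:outer-two}.
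They remain valid when no secrecy is required for $M_2$.
\end{remark}

\begin{remark}[Size of the gain]
The gain over time sharing can be substantial. For $s=1/10$, use the same
construction with $\Prb\{V=0\}=3/4$ and $\epsilon=2/5$. It gives
\[
 R_1=J(0.45,0.27)>0.68,\qquad
 R_2=h_2(0.28)-\tfrac34h_2(0.04)-h_2(0.3)+\tfrac34h_2(0.4)>0.52.
\]
\end{remark}

\subsection{The rank-two region}
\label{sec:rank-two}

\subsubsection{The scalar optimization}

We first show that every flag probability in $(0,\frac12]$ occurs at a
maximizer of \eqref{eq:phi}.

\begin{lemma}
\label{lem:scalar}
Let $0<\mu<1$ and $0<q\le\frac12$. There are $a\ge0$ and
$t\in[0,\frac12]$ such that, with $\xi=q/2+(1-q)t$,
\begin{equation}
 \Phi(\mu,a)+aq=h_2(q)+q+(1-q)h_2(t)-(1+\mu)h_2(\xi).
 \label{eq:scalar}
\end{equation}
If $q=\frac12$, one may take $a=0$.
\end{lemma}

\begin{proof}
Fix $a\ge0$, and put $w=2^{-a}$. By symmetry, restrict \eqref{eq:phi} to
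$x_1\le x_0$, and put $\xi=x_1+b\in[0,\frac12]$. The objective is
\[
 H(x_0,x_1,b,b)-(1+\mu)h_2(\xi)-2ab,
 \qquad x_0=1-\xi-b,\quad x_1=\xi-b,
\]
where the first term is the Shannon entropy of a probability vector. For
fixed $\xi>0$, it is strictly concave in $b\in[0,\xi]$, with derivative
$\log(x_0x_1/b^2)-2a$. Its maximum is thus attained at the unique point
where $b=w\sqrt{x_0x_1}$. At that point, $(x_0,x_1,b)$ is proportional to
$(e^\theta,e^{-\theta},w)$ for some $\theta\ge0$, and
\[
 \ln\frac{1-\xi}{\xi}=\ell(\theta)
 :=\ln\frac{e^\theta+w}{e^{-\theta}+w},\qquad
 \ell'(\theta)=1+\frac{1-w^2}{1+w^2+2w\cosh\theta}.
\]
In particular, $\theta$ is a smooth decreasing function of $\xi$.

The maximum over $b$ is continuous in $\xi\in[0,\frac12]$. In the interior,
its derivative is
\[
 \log\frac{x_0}{x_1}-(1+\mu)\log\frac{1-\xi}{\xi}
 =\theta\,\Bigl[2-(1+\mu)\frac{\ell(\theta)}{\theta}\Bigr]\log e.
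\]
If $w<1$, then $\ell$ is strictly concave on $[0,\infty)$ and $\ell(0)=0$.
The bracket is therefore strictly decreasing in $\xi$. If $w=1$, the
bracket equals $1-\mu>0$. In either case, the restricted problem has a
unique maximizer.

Let $q(a)=2b$ at this maximizer. Uniqueness and compactness make $q(a)$
continuous. For $a=0$, the maximizer has $\theta=0$, so $q(0)=\frac12$.
The point $x_0=1$ has value zero, and $H(X|Y)\le1$. Hence
$0\le\Phi(\mu,a)\le1-aq(a)$, which implies $q(a)\to0$ as $a\to\infty$.
Choose $a$ with $q(a)=q$ and put $t=x_1/(1-q)$. Evaluating the objective
gives \eqref{eq:scalar}.
\end{proof}

\subsubsection{Achievability and converse}

\begin{proof}[Proof of Theorem~\ref{thm:regions}(b)]
Write $\mathcal R$ for the right side of \eqref{eq:rank-two}. It is
compact, convex, and downward closed in $\mathbb R_+^2$.

\emph{Achievability.}
Let $V$ take each of the values $0,1$ with probability $p/2$ and each of
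$2,\ldots,d-1$ with probability $(1-p)/(d-2)$. If $V\ge2$, put $X=0$ and
$Y=V$. If $V\in\{0,1\}$, let $X=1$ with probability $q$. In this case, $Y$
is a uniform bit when $X=1$, and is the bit $V$ flipped with probability
$t$ when $X=0$. Then $H(X|VY)=r_1(p,q,t)$.

Let $T=0$ if $V\in\{0,1\}$ and $T=V$ otherwise. This variable is also a
function of $Y$, and $X$ depends on $V$ only through $T$. Thus
$I(V;Y)=H(T)+p[1-h_2(\xi)]$ and $I(V;X)=I(T;X)$. Their difference is
\[
 H(T|X)+p[1-h_2(\xi)]=r_2(p,q,t).
\]
Lemma~\ref{lem:inner} and time sharing give
$\mathcal R\subseteq\Cconf(F_\tau)$.

\emph{Converse.}
Let $(R_1,R_2)$ be achievable. It suffices to bound $R_1+\mu R_2$ by its
maximum on $\mathcal R$ for every $\mu>0$. The parameters $p=2/d$ and
$q=t=0$ give $(0,\log d)\in\mathcal R$. For $\mu\ge1$, the bound therefore
follows from $R_1+R_2\le\log d$ in Theorem~\ref{thm:threshold}.

Fix $0<\mu<1$ and take the state from Proposition~\ref{prop:outer}. Measure
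each $C_i$ with the projectors
\[
 \ketbra0+\ketbra1,\quad\ketbra2,\quad\ldots,\quad\ketbra{d-1},
\]
and call the outcomes $T_i=0,2,\ldots,d-1$. Let $\widetilde C$ denote the
qubits remaining at the sites with $T_i=0$. At all other sites, $X_i=0$.
Given $(V,T^n)$, the remaining qubits and their flags form an
$(I/2)$-flagged state. Define $p,q\in[0,1]$ by
\[
 np=\sum_{i=1}^n\Prb\{T_i=0\},\qquad npq=\E|X^n|,
\]
with $q=0$ if $p=0$.

Pinching gives $H(C^n)\le H(T^n)+np$. Applying \eqref{eq:gain} for each
value of $V$ gives
\[
 H(C^n|V)\ge H(\widetilde C|VT^n)+I(T^n;X^n|V).
\]
Since $I(T^n;X^n|V)+I(V;X^n)\ge I(T^n;X^n)$, we obtain
\begin{equation}
 I(V;C^n)-I(V;X^n)\le H(T^n|X^n)+np-H(\widetilde C|VT^n).
 \label{eq:second-rate}
\end{equation}
Subadditivity and concavity bound $H(T^n|X^n)/n$ by $H(T|X)$ under the
average single-site law. Under this law, $X=1$ forces $T=0$, the event
$\{X=0,T=0\}$ has probability $p(1-q)$, and the other $d-2$ values of $T$
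have total probability $1-p$. With $\hat q=\min\{q,\frac12\}$, monotonicity
of $J$ gives
\begin{equation}
 \frac1nH(T^n|X^n)\le J\bigl(p(1-\hat q),1-p\bigr)+(1-p)\log(d-2).
 \label{eq:labels}
\end{equation}

Suppose that $q>0$. Choose $a,t$ from Lemma~\ref{lem:scalar} for $\hat q$,
taking $a=0$ if $\hat q=\frac12$. Then $aq=a\hat q$. Apply
Theorem~\ref{thm:flag}(c) for each value of $(V,T^n)$ and average. The
expected number of qubits is $np$, so
\begin{align}
 &H(X^n|VT^n\widetilde C)-\mu H(\widetilde C|VT^n)
 \le np\bigl[\Phi(\mu,a)+a\hat q\bigr]\nonumber\\
 &\qquad=np\bigl[h_2(\hat q)+\hat q+(1-\hat q)h_2(t)
 -(1+\mu)h_2(\xi)\bigr],
 \label{eq:qubits}
\end{align}
where $\xi=\hat q/2+(1-\hat q)t$. If $q=0$, the left side is nonpositive,
so the final bound holds with $t=0$.

Data processing gives $H(X^n|VC^n)\le H(X^n|VT^n\widetilde C)$. Combining
this with Proposition~\ref{prop:outer} and
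\eqref{eq:second-rate}--\eqref{eq:qubits} yields
\[
 R_1+\mu R_2\le r_1(p,\hat q,t)+\mu r_2(p,\hat q,t)+o(1).
\]
The parameters may depend on $n$, but the corresponding pair always lies in
$\mathcal R$. Letting $n\to\infty$ proves \eqref{eq:rank-two}.

\emph{Shape of the region.}
Let $d\ge3$. The choice $q=t=\frac12$ gives $r_1=p$ and
$r_2\ge J(p/2,1-p)$. As $p\uparrow1$, the ratio $r_2/(1-r_1)$ tends to
infinity. In particular, $\mathcal R\ne\mathcal T_d$. On the other hand,
$r_1=H(X|VY)\le ph_2(q)$, and $r_1=1$ forces $p=1$ and $q=t=\frac12$, where
$r_2=0$. Thus $(1,0)$ is the unique rightmost point of $\mathcal R$. On a
polygon with this property, $R_2/(1-R_1)$ would be bounded.
\end{proof}

\section{Confidential classical versus quantum communication}

Let $\mathcal Q(F_\tau)$ be the unassisted entanglement-transmission region
\cite{DupuisHaydenLi}, as defined in \cite[Section~8.1.2]{BGSS}. The sender
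jointly encodes two systems of dimensions $d_1,d_2$, maximally entangled
with references $E_1,E_2$, and the receivers decode locally. The joint
trace-distance error must vanish, and the rates are the limits of
$n^{-1}\log d_i$. Write $I_c(E\rangle B)=H(B)-H(EB)$.

The following proof adapts that of \cite[Lemma~8.2]{BGSS}, which treats
$d=2$ and pure $\tau$. Lemma~\ref{lem:orbit} supplies the weight $\log d$.

\begin{theorem}[Quantum outer bound]
\label{thm:quantum}
For every $d\ge2$ and every $\tau$, we have
$\mathcal Q(F_\tau)\subseteq\mathcal T_d$. The maximum of $Q_1+Q_2$ on
$\mathcal Q(F_\tau)$ is $\log d$.
\end{theorem}

\begin{proof}
We show that every input on $E_1E_2A^n$ satisfies
\begin{equation}
 I_c(E_1\rangle B^n)\log d+I_c(E_2\rangle C^n)\le n\log d.
 \label{eq:coherent}
\end{equation}
The left side is convex in the state, so assume that the input is pure.
Put $L=E_1B^n$ and $D=E_2C^n$, and let $\rho$ be the state of $D$. By
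purity and \eqref{eq:sandwich},
\[
 I_c(E_1\rangle B^n)=H(B^n)-H(D)\le H(X^n|D)\le\sum_{i=1}^nH(X_i|D).
\]

Let $Y_i$ be the outcome of measuring $C_i$ in the basis $\{\ket j\}$. Let
$\Delta_i$ be the corresponding dephasing map, and put
$\Delta=\Delta_1\cdots\Delta_n$. These measurements leave pure conditional
states, so $H(Y_iL)=H(\Delta_i\rho)$ and $H(Y^nL)=H(\Delta\rho)$. Also,
$H(L)=H(\rho)$ and $H(C^n)\le H(Y^n)\le H(\Delta\rho)$. Hence
\[
 I_c(E_2\rangle C^n)\le H(Y^n|L)\le\sum_{i=1}^nH(Y_i|L)
 =\sum_{i=1}^n\bigl[H(\Delta_i\rho)-H(\rho)\bigr].
\]
The component of $\rho$ with $X_i=1$ has a tensor factor $\tau$ on $C_i$.
It therefore commutes with the diagonal phases on that site.
Lemma~\ref{lem:orbit} and \eqref{eq:phase} give
\[
 H(X_i|D)\log d+H(\Delta_i\rho)-H(\rho)\le\log d.
\]
Summing over $i$ proves \eqref{eq:coherent}.

For a code with error $\epsilon$, data processing and continuity of
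conditional entropy \cite{Winter} bound the $i$th coherent information from
below by
$(1-2\epsilon)\log d_i-(1+\epsilon)h_2(\epsilon/(1+\epsilon))$. Inserting
this in \eqref{eq:coherent} and taking limits proves the inclusion. It
implies $Q_1+Q_2\le\log d$. Equality is attained by the input subspace
spanned by $\ket0,\ldots,\ket{d-1}$, which reaches receiver $2$ without
noise.
\end{proof}

Theorems~\ref{thm:threshold} and~\ref{thm:quantum} identify the Platypus
isometries that share the sum-rate separation of the Blackwell channel.

\begin{corollary}[Sum-rate separation]
The confidential sum capacity of $F_\tau$ exceeds its unassisted quantum
sum capacity if and only if $\lambda>\frac12$. For $F_s$ with
$0\le s\le\frac12$, this holds if and only if $s<\frac12$.
\end{corollary}

\section{Discussion}

The confidential and quantum converses use the same phase identity in
different bases. For quantum rates, the eigenbasis of $\tau$ suffices, and
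its phases always fix the flagged branch. For confidential rates, the basis
is balanced for the current output state. Its phases are guaranteed to fix
the flagged branch when $\tau$ is maximally mixed. For other spectra, a
local filter followed by a qubit estimate still locates the sum-rate
threshold exactly.

For both families in Theorem~\ref{thm:regions}, stochastic encoding into
basis states attains the entire region. The conclusion of \cite{BGSS} that
coherent inputs do not enlarge the confidential region of a deterministic
isometry thus extends to these channels, although one basis input has an
entangled output.

We have not determined the full confidential region for $0<s<\frac12$. The
natural question is whether the convex hull of the rates in
Lemma~\ref{lem:inner} is optimal there too. Our bound for these parameters
discards the correlation term $I(V;X^n)$, which is difficult to follow
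through measurements that change the law of the remaining flags. For
$0<s\le\frac12$, Theorem~\ref{thm:quantum} determines the quantum sum
capacity but not the full quantum region.

\begingroup
\small
\begin{thebibliography}{99}

\bibitem{LMSY}
R.~Liu, I.~Mari\'c, P.~Spasojevi\'c, and R.~D. Yates.
Discrete memoryless interference and broadcast channels with confidential
messages: Secrecy rate regions.
\emph{IEEE Trans. Inf. Theory}, 54(6):2493--2507, 2008.

\bibitem{XuCaoChen}
J.~Xu, Y.~Cao, and B.~Chen.
Capacity bounds for broadcast channels with confidential messages.
arXiv:0805.4374, 2008.

\bibitem{GKP}
Z.~Goldfeld, G.~Kramer, and H.~H. Permuter.
Broadcast channels with privacy leakage constraints.
\emph{IEEE Trans. Inf. Theory}, 63(8):5138--5161, 2017.

\bibitem{BGSS}
P.~Belzig, S.~Ghosal, F.~Salek, and G.~Smith.
Quantum broadcast channels with mutually confidential messages.
arXiv:2609.26750, 2026.

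\bibitem{Platypus}
F.~Leditzky, D.~Leung, V.~Siddhu, G.~Smith, and J.~A. Smolin.
The platypus of the quantum channel zoo.
\emph{IEEE Trans. Inf. Theory}, 69(6):3825--3849, 2023. arXiv:2202.08380.

\bibitem{Nonadditivity}
F.~Leditzky, D.~Leung, V.~Siddhu, G.~Smith, and J.~A. Smolin.
Generic nonadditivity of quantum capacity in simple channels.
\emph{Phys. Rev. Lett.}, 130:200801, 2023.

\bibitem{AlhejjiKnill}
M.~A. Alhejji and E.~Knill.
Towards a resolution of the spin alignment problem.
\emph{Commun. Math. Phys.}, 405:119, 2024.

\bibitem{SongChen}
Z.~Song and L.~Chen.
A counterexample to the strong spin alignment conjecture.
arXiv:2603.25410, 2026.

\bibitem{Mitra}
S.~Mitra.
Entropy minimization by spin alignment on three quantum systems.
arXiv:2612.42933, 2026.

\bibitem{Tripodo}
Tripodo.
Coherent information of platypus channels: exact additivity and the
one-qutrit-environment bound.
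Hexagon 2612.04149v2, 2026. As reported in \cite{Mitra}.

\bibitem{King}
C.~King.
The capacity of the quantum depolarizing channel.
\emph{IEEE Trans. Inf. Theory}, 49(1):221--229, 2003.

\bibitem{Frenkel}
P.~E. Frenkel.
Integral formula for quantum relative entropy implies data processing
inequality.
\emph{Quantum}, 7:1102, 2023.

\bibitem{HircheTomamichel}
C.~Hirche and M.~Tomamichel.
Quantum R\'enyi and $f$-divergences from integral representations.
\emph{Commun. Math. Phys.}, 405:208, 2024.

\bibitem{Heinavaara}
O.~Hein\"avaara.
Tracial joint spectral measures.
arXiv:2310.03227, 2023.

\bibitem{WynerZiv}
A.~D. Wyner and J.~Ziv.
A theorem on the entropy of certain binary sequences and applications:
Part~I.
\emph{IEEE Trans. Inf. Theory}, 19(6):769--772, 1973.

\bibitem{Lindblad}
G.~Lindblad.
An entropy inequality for quantum measurements.
\emph{Commun. Math. Phys.}, 28:245--249, 1972.

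\bibitem{Ozawa}
M.~Ozawa.
On information gain by quantum measurements of continuous observables.
\emph{J. Math. Phys.}, 27:759--763, 1986.

\bibitem{Siddhu}
V.~Siddhu.
Entropic singularities give rise to quantum transmission.
\emph{Nat. Commun.}, 12:5750, 2021.

\bibitem{DupuisHaydenLi}
F.~Dupuis, P.~Hayden, and K.~Li.
A father protocol for quantum broadcast channels.
\emph{IEEE Trans. Inf. Theory}, 56(6):2946--2956, 2010.

\bibitem{Winter}
A.~Winter.
Tight uniform continuity bounds for quantum entropies: Conditional entropy,
relative entropy distance and energy constraints.
\emph{Commun. Math. Phys.}, 347:291--313, 2016.

\end{thebibliography}
\endgroup

\end{document}
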